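# THE ORDER OF THE STEPS IN ALGORITHMS FOR APPROXIMATING MINIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two known algorithms for the problem
$$\min_{x\in \operatorname{Fix}(S)\cap\Omega}\ \frac{\mu}{2}\langle Bx,x\rangle+\frac12\|x\|^2$$
in a Hilbert space. Here $\mu\ge0$, $B$ is self-adjoint and strongly positive, $S$ is nonexpansive, and $\Omega$ is the solution set of an equilibrium problem with an $\alpha$-inverse strongly monotone term. The algorithms differ only in whether the regularizing step comes before or after $S$. We assume that the problem is feasible and that the resolvent parameter satisfies $0<r<2\alpha$.

Although neither implicit algorithm has a rate of convergence valid for all problems, we prove that the two stay within $O(\sqrt t)$ of each other, where $t$ is the regularization parameter, and we find the best asymptotic constant. The explicit algorithms obey an analogous estimate for slowly decreasing parameters. A pair $(p,q)\in[0,1]^2$ occurs as the orders of convergence of the implicit algorithms if and only if $p=q$ or $\min\{p,q\}\ge1/2$. For a finite family of averaged mappings with a common fixed point, the same holds for two distinct orderings related by a cyclic shift. For orderings not so related, the pairs that occur are exactly those with $\max\{p,q\}\le2\min\{p,q\}$.

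**Key Words and Phrases:** Nonexpansive mapping, averaged mapping, equilibrium problem, minimization problem, order of convergence.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 47H05, 65K15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $S:C\to C$ be nonexpansive, with fixed point set $\operatorname{Fix}(S)$. Let $A:C\to H$ be $\alpha$-inverse strongly monotone, that is,
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
For a bifunction $F:C\times C\to\mathbb R$, write $\Omega$ for the set of all $z\in C$ such that
$$F(z,y)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
Given $\mu\ge0$ and a bounded, self-adjoint, strongly positive linear operator $B$, put $G=I+\mu B$ and consider the problem
$$\min_{x\in \operatorname{Fix}(S)\cap\Omega}\ \tfrac12\langle Gx,x\rangle.\tag{1.2}$$
Let $T_r$ be the resolvent of $F$, and set
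$$T=T_r(I-rA),\qquad Q_t=P_C(I-tG).$$

Algorithms for (1.2) descend from those of Browder [3] and Halpern [8]. For $\mu=0$, Yao, Liou, Lai and Wong [14] proposed
$$y_t=SQ_tTy_t,\qquad y_{n+1}=\beta_ny_n+(1-\beta_n)SQ_{\alpha_n}Ty_n.\tag{1.3}$$
We shall use (1.3) for every $\mu\ge0$. Yao, Liou and Yao [15] then treated general $\mu$ by means of
$$x_t=Q_tSTx_t,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)Q_{\alpha_n}STx_n.\tag{1.4}$$
Both papers prove strong convergence to the minimizer, and [15, Remark 3.5] stresses that the algorithms are different. This suggests a question.

*How far apart can (1.3) and (1.4) be, and can one converge faster than the other?*

Earlier work does not seem to address this. Bauschke's theorem [1] identifies the limit of the cyclic Halpern iteration, which does not depend on the ordering of the mappings. Since no general rate of convergence exists, quantitative work has concentrated on metastability, as in Kohlenbach [10], and on asymptotic regularity, as in Leuştean and Nicolae [11] and Leuştean and Pinto [12]. The closest result we know is due to Cheval, Kohlenbach and Leuştean [4]. They showed that, for a single mapping, two iterations with the anchoring step in different places reduce to one another. With two mappings, (1.3) and (1.4) are not cyclic rearrangements of each other. The usual perturbation argument gives only $\|x_t-y_t\|=O(1)$, because two contractions with constant $1-t$ are being compared and they differ by $O(t)$.

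We answer the question for $0<r<2\alpha$ and $\operatorname{Fix}(S)\cap\Omega\ne\emptyset$. If $z^*$ solves (1.2), then
$$\limsup_{t\to0}\frac{\langle G(x_t-y_t),x_t-y_t\rangle}{t}\le\frac{4\alpha-r}{4\alpha-2r}\,\|Gz^*\|^2,$$
and the constant is best possible (Theorems 3.1 and 3.2). Hence the two nets have the same order of convergence whenever one of the orders is below $1/2$. From $1/2$ to $1$ their orders are unrelated (Theorem 3.3). Theorem 3.4 solves the corresponding problem for two orderings of a finite family of averaged mappings. A reordering which is not a cyclic shift can halve the order of convergence, even for three projections in $\mathbb R^3$, and it can do no worse. Theorem 3.5 and Corollary 3.6 treat the explicit algorithms.

Our examples use three familiar devices: extension of finitely many or countably many prescribed values, as in performance estimation [13]; Halmos' model of two subspaces [7]; and tangent convex sets, which are standard examples of slow convergence for projection methods [2].

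## 2. Preliminaries

The bifunction $F$ is subject to the usual conditions:

(H1) $F(x,x)=0$ on $C$;

(H2) $F(x,y)+F(y,x)\le0$ on $C\times C$;

(H3) $\limsup_{\tau\downarrow0}F(\tau z+(1-\tau)x,y)\le F(x,y)$ for $x,y,z\in C$;

(H4) each function $F(x,\cdot)$ is convex and lower semicontinuous.

We always assume that $0<r<2\alpha$ and $\operatorname{Fix}(S)\cap\Omega\ne\emptyset$. Let $z^*$ be the unique solution of (1.2), and put
$$L=\|G\|\ge1,\qquad \rho=\|Gz^*\|,\qquad \|x\|_G^2=\langle Gx,x\rangle\ge\|x\|^2 .$$
The metric projection $P_C$ is nonexpansive and satisfies
$$\langle x-P_Cx,y-P_Cx\rangle\le0,\quad\forall x\in H,\ y\in C.\tag{2.1}$$
For $0<t\le1/L$ we have $\|I-tG\|\le1-t$. Thus $Q_t$ is a contraction with constant $1-t$, and for $x\in C$,
$$\|Q_tx-x\|\le t\|Gx\|,\qquad \|Q_tx-z^*\|\le(1-t)\|x-z^*\|+t\rho.\tag{2.2}$$

Let $\nu>0$. We call a mapping $U:C\to C$ *$\nu$-firm* if, for all $x,y\in C$,
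$$\|Ux-Uy\|^2\le\|x-y\|^2-\nu\|\delta\|^2,\qquad \delta=(x-Ux)-(y-Uy).\tag{2.3}$$
Equivalently, $2\langle\delta,x-y\rangle\ge(1+\nu)\|\delta\|^2$, or $U$ is $1/(1+\nu)$-averaged. Metric projections are $1$-firm.

**Lemma 2.1.** ([5]) *For each $x\in H$ there is a unique $z=T_rx\in C$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. Moreover, $\|T_rx-T_ry\|^2\le\langle T_rx-T_ry,x-y\rangle$ for all $x,y\in H$.*

The next lemma is well known; see [6] for the constant in (i).

**Lemma 2.2.**

(i) *$T=T_r(I-rA)$ is $\nu$-firm with $\nu=1-r/(2\alpha)$, and $\operatorname{Fix}(T)=\Omega$.*

(ii) *Every $\nu$-firm $U:C\to C$ has this form, with $F=0$, $A=I-U$, $r=1$ and $\alpha=(1+\nu)/2$.*

(iii) *A composition of $m$ $\nu$-firm mappings is $(\nu/m)$-firm. If they have a common fixed point, the fixed points of the composition are their common fixed points.*

*Proof.* Put $d=Ax-Ay$ and $\delta=(x-Tx)-(y-Ty)$. Lemma 2.1 gives
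$$\|Tx-Ty\|^2\le\|x-y\|^2-\|\delta\|^2-2r\langle d,x-y-\delta\rangle .$$
The last term is at most $-2r\alpha\|d\|^2+2r\|d\|\|\delta\|\le\frac r{2\alpha}\|\delta\|^2$. The identity $\operatorname{Fix}(T)=\Omega$ follows from the definition of $T_r$. Part (ii) holds because $T_r=P_C$ when $F=0$. For (iii), add the $m$ inequalities (2.3) and use the Cauchy–Schwarz inequality. If $x$ is fixed by the composition and $y$ is a common fixed point, the same sum shows that every factor fixes $x$. □

In view of (ii), we may let $T$ be any $\nu$-firm mapping and read $\Omega$ as $\operatorname{Fix}(T)$. We put
$$\kappa=\frac{1+\nu}{2\nu}.$$
The nets in (1.3) and (1.4) are uniquely defined for $0<t\le1/L$ by the contraction principle.

**Lemma 2.3.** ([15, Theorem 3.1]) *Under the above assumptions, $x_t\to z^*$ in norm as $t\to0$.*

**Lemma 2.4.** ([9]) *Let $c>0$. A mapping $D$ from a subset of $\mathbb R^3$ into $\mathbb R^3$ which is $c$-inverse strongly monotone extends to a $c$-inverse strongly monotone mapping on $\mathbb R^3$.*

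This is Kirszbraun's theorem applied to the nonexpansive mapping $I-2cD$.

Our estimates for (1.3) and (1.4) rest on the following inequality.

**Lemma 2.5.** *For $x,y\in C$ and $t>0$, put*
$$u=Tx,\quad s=Su,\quad x^+=Q_ts,\qquad v=Ty,\quad w=Q_tv,\quad y^+=Sw.$$
*Then*
$$\|x^+-y^+\|^2+2t\langle Gs,x^+-y^+\rangle+\|s-x^+\|^2\le\|x-y\|^2+2t\langle Gv,x-y\rangle+2\kappa t^2\|Gv\|^2.\tag{2.4}$$

*Proof.* Since $y^+\in C$, (2.1) gives $\langle s-x^+,x^+-y^+\rangle\ge t\langle Gs,x^+-y^+\rangle$. Hence the left side of (2.4) is at most $\|s-y^+\|^2\le\|u-w\|^2$. Put $\delta=(x-u)-(y-v)$. As $u\in C$, we obtain from (2.3)
$$\begin{aligned}\|u-w\|^2&\le\|u-v+tGv\|^2\\&\le\|x-y\|^2-\nu\|\delta\|^2+2t\langle Gv,x-y-\delta\rangle+t^2\|Gv\|^2.\end{aligned}$$
Finally, $-\nu\|\delta\|^2-2t\langle Gv,\delta\rangle\le t^2\|Gv\|^2/\nu$. □

All our examples have $\mu=0$, and we describe them after a translation which moves the origin to a point $a$. Then
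$$Q_t\xi=P_C\big(\xi+t(a-\xi)\big),\qquad\rho=\|z^*-a\|,$$
and $z^*$ is the feasible point nearest to $a$.

## 3. Main results

The letter $M$ denotes positive constants, independent of $t$ and $n$, whose value may change from line to line. We begin with the implicit algorithms.

**Theorem 3.1.** *For $0<t\le1/L$,*
$$\|x_t-y_t\|\le7L\rho\sqrt{\kappa t}.\tag{3.1}$$
*Moreover,*
$$\limsup_{t\to0}\frac{\|x_t-y_t\|_G^2}{t}\le\begin{cases}\kappa\rho^2&\text{for every }C,\\ (\kappa-\frac12)\rho^2&\text{if }C=H.\end{cases}\tag{3.2}$$
*For $\nu=1-r/(2\alpha)$, the two constants are $\kappa=\frac{4\alpha-r}{4\alpha-2r}$ and $\kappa-\frac12=\frac{\alpha}{2\alpha-r}$.*

*Proof.* Use the notation of Lemma 2.5 with $x=x^+=x_t$ and $y=y^+=y_t$. By (2.2), both $x$ and $y$ lie within distance $\rho$ of $z^*$, and hence so do $s$ and $v$. Therefore
$$\|Gs\|\le2L\rho,\qquad\|Gv\|\le2L\rho,\qquad\|s-x\|\le2tL\rho .$$
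Also $\|y-z^*\|\le\|w-z^*\|\le\|v-z^*\|+t\rho$. So (2.3) gives
$$\nu\|y-v\|^2\le\|y-z^*\|^2-\|v-z^*\|^2\le2t\rho\|y-z^*\|.\tag{3.3}$$

Put $\Delta=x-y$. Inequality (2.4) becomes
$$2t\langle G(s-v),\Delta\rangle+\|s-x\|^2\le2\kappa t^2\|Gv\|^2.$$
Since $s-v=\Delta+(s-x)+(y-v)$, it follows that
$$\|\Delta\|_G^2\le\epsilon_t\|\Delta\|_G+\kappa t\|Gv\|^2-\frac{\|s-x\|^2}{2t},\qquad \epsilon_t=\sqrt L\,\big(\|s-x\|+\|y-v\|\big).\tag{3.4}$$
In particular, $\|\Delta\|_G\le\epsilon_t+2L\rho\sqrt{\kappa t}$. By (3.3) and $tL\le1$,
$$\epsilon_t\le L\rho\sqrt t\,\big(2+\sqrt{2/\nu}\big)\le(2\sqrt2+2)L\rho\sqrt{\kappa t}.$$
This proves (3.1).

By (3.1) and Lemma 2.3, the points $x,y,s,v$ all tend to $z^*$. Hence (3.3) improves to $\epsilon_t=o(\sqrt t)$. Divide (3.4) by $t$ and let $t\to0$ to get the first bound in (3.2). If $C=H$, then $s-x=tGs$, and the last term of (3.4) gives the second bound. □

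**Theorem 3.2.** *Let $0<r<2\alpha$ and $\nu=1-r/(2\alpha)$. Neither constant in (3.2) can be replaced by a smaller number, even if $H=\mathbb R^3$ and $\mu=0$.*

*Proof.* Let $\iota=1$ if $C=\mathbb R^3$, and let $\iota=0$ if $C=\{\xi:\xi_3\le0\}$. Fix $\varepsilon>0$ and $k>0$ with $2k^2<2\kappa-\iota$, and put $a=(\varepsilon,0,1)$. Since $(1+1/\nu)^2=2\kappa+(1-\nu)/\nu^2+2/\nu$, we can choose $l_1,l_2$ and $l=l_1+l_2$ such that
$$2kl_1>\frac{1-\nu}{\nu^2},\qquad kl_2>\frac1\nu,\qquad 2kl<\Big(1+\frac1\nu\Big)^2-\iota-2k^2.\tag{3.5}$$
Fix $c$ with $0<c<kl_2-1/\nu$. We shall construct $A$, $S$ and a mapping $N$ such that $rA$, $N$ and $I-S$ are inverse strongly monotone with constants $\frac1{2(1-\nu)}$, $c$ and $\frac12$ respectively. The first of these constants equals $\alpha/r$.

For small $t>0$, put $e=t^{1/4}$ and $\eta=t(\varepsilon-e)/2$. Define six points of $C$ by
$$\begin{aligned}s&=(e,0,0),&x&=Q_ts=(e+2\eta,\,0,\,\iota t),\\ u&=\big(e+\eta,\,0,\,(\iota-2-1/\nu)t\big),&y&=(e+\eta,\,k\sqrt t,\,\iota t),\\ v&=\big(e,\,k\sqrt t-lt^{3/2},\,(\iota-2)t\big),&w&=Q_tv=v+t(a-v).\end{aligned}$$
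Prescribe $Su=s$, $Sw=y$ and
$$\begin{aligned}rAx&=\big(\eta/2,\,0,\,(1-\nu)t/\nu\big),&rAy&=(\eta/2,\,l_1t^{3/2},\,0),\\ Nu&=(\eta/2,\,0,\,3t),&Nv&=(\eta/2,\,l_2t^{3/2},\,2t).\end{aligned}$$
Then
$$u+Nu=x-rAx,\qquad v+Nv=y-rAy.\tag{3.6}$$
Direct calculation gives, with errors $O(t^3)$,
$$\begin{aligned}\langle rAx-rAy,x-y\rangle-\frac{\|rAx-rAy\|^2}{2(1-\nu)}&=\Big(kl_1-\frac{1-\nu}{2\nu^2}\Big)t^2,\\ \langle Nu-Nv,u-v\rangle-c\|Nu-Nv\|^2&=\Big(kl_2-\frac1\nu-c\Big)t^2,\\ \|u-w\|^2-\|s-y\|^2&=\Big(\big(1+\tfrac1\nu\big)^2-\iota-2k^2-2kl\Big)t^2.\end{aligned}$$
By (3.5) and the choice of $c$, the three required inequalities hold between the points belonging to one small $t$.

Prescribe also $A0=N0=S0=0$. Each of the six pairs $(\zeta,d)$ prescribed above in the graphs of $rA$, $N$ and $I-S$ satisfies
$$\zeta=(e,0,0)+O(\sqrt t),\qquad d=O(t),\qquad d_1\ge\eta/2.$$
Thus $\langle d,\zeta\rangle\ge\varepsilon t^{5/4}/5$ for small $t$, whereas $\|d\|^2=O(t^2)$. So the required inequalities between $(\zeta,d)$ and $(0,0)$ hold strictly. All six pairs tend to $(0,0)$ as $t\to0$. By continuity we can therefore choose $t_1>t_2>\cdots\to0$ inductively so that the required inequalities hold between all pairs prescribed for the $t_j$.

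Extend the three mappings by Lemma 2.4. Replace $S$ by $P_CS$, and restrict $S$ and $A$ to $C$. The bifunction $F(\xi,\zeta)=r^{-1}\langle N\xi,\zeta-\xi\rangle$ satisfies (H1)–(H4), and $0\in\operatorname{Fix}(S)\cap\Omega$. By (3.6), $Tx=u$ and $Ty=v$ for each $t=t_j$. Hence $x=x_t$ and $y=y_t$ for these $t$. Since $x_{t_j}\to0$, Lemma 2.3 shows that $z^*=0$, so $\rho^2=1+\varepsilon^2$. Therefore
$$\limsup_{t\to0}\frac{\|x_t-y_t\|^2}{t\rho^2}\ge\frac{k^2}{1+\varepsilon^2}.$$
The right side can be made arbitrarily close to $\kappa-\iota/2$. □

Define the *order of convergence* of a net $\xi_t\to z^*$ as the supremum of all $p\in[0,1]$ for which $\|\xi_t-z^*\|=O(t^p)$.

**Theorem 3.3.** *Let $p,q\in[0,1]$. There is a problem for which $\{x_t\}$ has order $p$ and $\{y_t\}$ has order $q$ if and only if*
$$p=q\quad\text{or}\quad\min\{p,q\}\ge\tfrac12.\tag{3.7}$$
*Every such pair occurs with $\mu=0$, $C=H$, and $S,T$ projections onto closed affine subspaces.*

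*Proof.* Necessity follows from (3.1). For sufficiency, let $H=L^2((0,\frac12);\mathbb R^2)$, with variable $\sigma$, and put $c=\sqrt{1-\sigma^2}$. Let $S$ and $T$ be the pointwise orthogonal projections onto the lines spanned by $(1,0)$ and $(c,\sigma)$. Then $z^*=0$. For $a=(a_1,a_2)\in H$, solving the two linear equations gives
$$x_t=\Big(\frac{t\,(a_1+(1-t)c\sigma a_2)}{\sigma^2+tc^2},\ ta_2\Big),\qquad y_t=\Big(\frac{ta_1}{\sigma^2+tc^2},\ 0\Big).\tag{3.8}$$

Put $f_p(\sigma)=\sigma^{2p-1/2}/\log(1/\sigma)$. Then $f_p\in L^2$ for $p\ge0$, and $f_p/\sigma\in L^2$ for $p\ge1/2$. So, under (3.7), we may take $a_1=f_q$ and $a_2=(f_p-f_q)/(c\sigma)$. Write $R_t=t/(\sigma^2+tc^2)$. Then
$$\|x_t\|=\|R_tf_p\|+O(t),\qquad\|y_t\|=\|R_tf_q\|.$$
Since $R_t\le\frac43(t/\sigma^2)^p$, we have $\|R_tf_p\|\le Mt^p$. Integrating over $\sqrt t/2\le\sigma\le\sqrt t$ gives $\|R_tf_p\|\ge t^p/(M\log(1/t))$. The same estimates hold for $q$, so the orders are $p$ and $q$. □

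If in (3.8) we take $a_2=0$ and a unit vector $a_1$ supported in $(0,\sqrt t)$, then $\|x_t\|=\|y_t\|\ge1/2$. Thus, in contrast with (3.1), neither net has a rate of convergence depending only on $L,\rho,\nu$.

Next we allow more mappings. Let $T_1,\dots,T_m:C\to C$ be $\nu$-firm and have a common fixed point. Let $z^*$ now minimize $\|\cdot\|_G$ over their common fixed points. For a permutation $\pi$, define
$$x_t^\pi=Q_tT_{\pi(m)}\cdots T_{\pi(1)}x_t^\pi .$$
By Lemmas 2.2 and 2.3, $x_t^\pi\to z^*$ for every $\pi$.

**Theorem 3.4.** *Let $\pi\ne\pi'$ be permutations of $\{1,\dots,m\}$.*

(i) *If $\pi'$ is a cyclic shift of $\pi$, then $\|x_t^\pi-x_t^{\pi'}\|=O(\sqrt t)$. The pairs $(p,q)$ that occur as orders of the two nets are exactly those in (3.7).*

(ii) *In every case,*
$$\|x_t^\pi-x_t^{\pi'}\|^2\le\frac{2m^2\rho}{\nu^2}\,\|x_t^\pi-z^*\|.\tag{3.9}$$

(iii) *If $\pi'$ is not a cyclic shift of $\pi$, the pairs that occur are exactly those $(p,q)\in[0,1]^2$ with*
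$$\max\{p,q\}\le2\min\{p,q\}.$$

*All these pairs occur for metric projections. In (iii), the pair $(p,p/2)$ occurs in $\mathbb R^3$ for each $p\in(0,1)$.*

*Proof of (i).* Write the two compositions as $ST$ and $TS$, where $T$ is $(\nu/m)$-firm by Lemma 2.2. In the notation of Theorem 3.1,
$$x_t^\pi=x_t,\qquad Sx_t^{\pi'}=y_t,\qquad x_t^{\pi'}=Q_tTy_t.$$
By (2.2) and (3.3), $\|x_t^{\pi'}-y_t\|=O(\sqrt t)$. Now (3.1) gives the estimate and the necessity of (3.7).

For any $\pi\ne\pi'$, some two indices appear in opposite orders. Assign to them the projections $T,S$ of Theorem 3.3, and let the other mappings be the identity. Since
$$\|y_t-z^*\|\le\|x_t^{\pi'}-z^*\|\le\|y_t-z^*\|+t\rho,$$
every pair in (3.7) occurs. This part of the argument does not require a cyclic shift.

*Proof of (ii).* Write $x=x_t^\pi$ and $y=x_t^{\pi'}$, and let $U,V$ be the corresponding compositions. Let $\xi_i$ and $\eta_i$ be the points at which $T_i$ is evaluated in computing $Ux$ and $Vy$. Put
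$$d_i=\xi_i-T_i\xi_i,\qquad\delta_i=d_i-(\eta_i-T_i\eta_i),\qquad D=\sum_i\|d_i\|,$$
and
$$e_j=x-y-\sum_{l\le j}\delta_{\pi'(l)}.$$
Then $e_0=x-y$ and $e_m=Ux-Vy$. For $i=\pi'(j+1)$, the vector $e_j-(\xi_i-\eta_i)$ is a combination of $d_1,\dots,d_m$ with coefficients in $\{0,\pm1\}$, so its norm is at most $D$. Since $2\langle\delta_i,\xi_i-\eta_i\rangle\ge(1+\nu)\|\delta_i\|^2$, we get
$$\|e_{j+1}\|^2\le\|e_j\|^2-\nu\|\delta_i\|^2+2D\|\delta_i\|\le\|e_j\|^2+D^2/\nu.$$
Sum over $j$ and use $\|x-y\|\le(1-t)\|Ux-Vy\|$. This gives $t\|x-y\|^2\le mD^2/\nu$. On the other hand, (2.3) and (2.2) give
$$\nu D^2\le m\big(\|x-z^*\|^2-\|Ux-z^*\|^2\big)\le2mt\rho\|x-z^*\|.$$
These two inequalities prove (3.9).

*Proof of (iii).* Necessity follows from (3.9) and its counterpart with $\pi,\pi'$ interchanged.

We first construct the pair $(p,p/2)$, where $0<p<1$. Define $k>1$ by $p=1/(2k-1)$. Take $C=H=\mathbb R^3$, $a=(1,0,0)$ and $b=(0,1,0)$. Let $P_1$ and $P_2$ project onto
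$$D_1=\{\xi_3\le0\},\qquad D_2=\{\xi_3\ge\max(\xi_1,0)^k\}.$$
For small $s>0$, put
$$t=\frac{ks^{2k-1}}{1-s},\qquad h=\sqrt{\frac s{16k}},\qquad g_s=(s,0,s^k),\qquad n_s=(ks^{k-1},0,-1).$$
The vector $n_s$ is an outward normal to $D_2$ along the line $g_s+\mathbb Rb$. Put also
$$o_s=g_s+\tfrac12s^kn_s+hb,\qquad N_s=\tfrac12s^kn_s-thb,\qquad H_s=\{\zeta:\langle\zeta-o_s,N_s\rangle\le0\}.$$
For every $s'\ge0$ we have $\langle g_{s'}-g_s,n_s\rangle\le0$, and therefore
$$\langle g_{s'}-o_s,N_s\rangle\le-\tfrac14s^{2k}+th^2\le-\tfrac18s^{2k}.$$
So $H_s$ contains every $g_{s'}$, and $0=g_0$ is an interior point of $H_s$.

As $s'\to0$, we have $o_{s'}\to0$ and $2(s')^{-k}N_{s'}\to(0,0,-1)$. Moreover, the third coordinate of $o_s$ is positive. Hence, for fixed $s$ and all sufficiently small $s'$,
$$o_{s'}\in H_s\quad\text{and}\quad o_s\in H_{s'}.$$
Choose $s_j\downarrow0$ inductively so that $D_3=\bigcap_jH_{s_j}$ contains every $o_{s_j}$, and let $P_3$ project onto $D_3$. The three sets contain $0$, and $z^*=0$.

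For every small $s$ we have $P_1Q_tg_s=g_s+s^kn_s$, and so $P_3P_2P_1Q_tg_s=g_s$. Thus $Q_tg_s$ is the fixed point of $Q_tP_3P_2P_1$. Its norm is comparable to $s$, hence to $t^p$, so this net has order $p$.

For $s=s_j$ we have
$$P_1Q_t(g_s+hb)=o_s+N_s,\qquad P_3(o_s+N_s)=o_s,\qquad P_2o_s=g_s+hb.$$
Thus $Q_t(g_s+hb)$ is the fixed point of $Q_tP_2P_3P_1$. Its norm is at least $(1-t)h\ge t^{p/2}/M$. Together with (3.9), this shows that the second net has order exactly $p/2$.

Since $\pi'$ is not a cyclic shift of $\pi$, the two permutations induce opposite cyclic orders on some three indices. Assign $P_1,P_2,P_3$ to these indices in the order given by $\pi$, and let the other mappings be the identity. Then $\pi'$ applies a cyclic shift of $P_1,P_3,P_2$. By (i), such a shift does not change the order $p/2<1/2$. So $(p,p/2)$ occurs.

Finally, let $q\le p\le2q$ with $p\le1$. If (3.7) holds, the pair was obtained in the proof of (i). Otherwise $0<q<1/2$, and we take the Cartesian product of examples with orders $(2q,q)$ and $(p,p)$. The order of a product is the smaller of the two orders, so the product has orders $(p,q)$. The case $p\le q$ is symmetric. □

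We now turn to the explicit algorithms in (1.3) and (1.4). They use the same parameters and may have different starting points $x_0,y_0\in C$. Put $\lambda_n=1-\beta_n$.

**Theorem 3.5.** *Suppose $0<\alpha_n\le1/(2L)$ and $0<b\le\beta_n<1$ for all $n$. For each $c\in(0,2)$ there is a constant $M$ such that, whenever $0\le j\le n$,*
$$\|x_n-y_n\|^2\le M\Big(\sup_{k\ge j}\alpha_k+\exp\Big(-c\sum_{k=j}^{n-1}\lambda_k\alpha_k\Big)\Big).\tag{3.10}$$
*The constant depends only on $b,c,L,\nu$ and $R=\max\{\|x_0-z^*\|,\|y_0-z^*\|,\rho\}$. If in addition $\{\alpha_n\}$ is nonincreasing and*
$$\limsup_{n\to\infty}\frac1{\lambda_n}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)<2,\tag{3.11}$$
*then $\|x_n-y_n\|=O(\sqrt{\alpha_n})$.*

When $\liminf\lambda_n>0$, condition (3.11) holds for $\alpha_n=a_0(n+n_0)^{-\tau}$ with $0<\tau<1$. It also holds for $\tau=1$ if $2a_0\liminf\lambda_n>1$.

*Proof.* By (2.2) and induction, $\|x_n-z^*\|\le R$ and $\|y_n-z^*\|\le R$. Apply the notation of Lemma 2.5 to $x_n,y_n$ and $t=\alpha_n$, and put
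$$\Delta_n=x_n-y_n,\qquad\Delta_n^+=x_n^+-y_n^+,\qquad D_n=\|y_n-z^*\|^2.$$
The proof has three steps:

(1) $\|\Delta_{n+1}\|^2\le(1-c\lambda_n\alpha_n)\|\Delta_n\|^2+M\lambda_n\alpha_n\big(\|y_n^+-v_n\|^2+\alpha_n\big)$.

(2) $\lambda_n\|y_n^+-v_n\|^2\le(\frac1\nu+\frac1b)(D_n-D_{n+1})+M\lambda_n\alpha_n$.

(3) The two conclusions hold.

Proof of (1). Inequality (2.4) implies
$$\|\Delta_n^+\|^2\le\|\Delta_n\|^2-2\alpha_n\langle G(s_n-v_n),\Delta_n\rangle+2\alpha_n\langle Gs_n,\Delta_n-\Delta_n^+\rangle+M\alpha_n^2.$$
Here
$$s_n-v_n=\Delta_n+(\Delta_n^+-\Delta_n)+(s_n-x_n^+)+(y_n^+-v_n),$$
and $\|s_n-x_n^+\|\le M\alpha_n$. Since $G\ge I$ and $\Delta_n$, $Gs_n$ are bounded, Young's inequality gives
$$\|\Delta_n^+\|^2\le(1-c\alpha_n)\|\Delta_n\|^2+b\|\Delta_n^+-\Delta_n\|^2+M\alpha_n\big(\|y_n^+-v_n\|^2+\alpha_n\big).$$
Substitute this into the identity
$$\|\Delta_{n+1}\|^2=\beta_n\|\Delta_n\|^2+\lambda_n\|\Delta_n^+\|^2-\beta_n\lambda_n\|\Delta_n^+-\Delta_n\|^2$$
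and use $\beta_n\ge b$.

Proof of (2). We have $\|y_n^+-z^*\|\le\|v_n-z^*\|+\alpha_n\rho$. By (2.3),
$$\|y_n^+-z^*\|^2\le D_n-\nu\|y_n-v_n\|^2+M\alpha_n .$$
The same identity for convex combinations now gives
$$D_{n+1}\le D_n-\lambda_n\big(\nu\|y_n-v_n\|^2+b\|y_n-y_n^+\|^2\big)+M\lambda_n\alpha_n.$$
The Cauchy–Schwarz inequality yields (2).

Proof of (3). Let $\bar\alpha_n=\sup_{k\ge n}\alpha_k$, which is nonincreasing. Let $M_0$ be the constant of step (1) multiplied by $\frac1\nu+\frac1b$, and put $E_n=\|\Delta_n\|^2+M_0\bar\alpha_nD_n$. From (1), (2) and $D_n\le R^2$, we get
$$E_{n+1}\le(1-c\lambda_n\alpha_n)E_n+M\lambda_n\alpha_n\bar\alpha_n.\tag{3.12}$$
Note that $c\lambda_n\alpha_n<1$. Iterating (3.12) from $j$, with $\bar\alpha_k\le\bar\alpha_j$ for $k\ge j$, gives
$$E_n\le E_j\prod_{k=j}^{n-1}(1-c\lambda_k\alpha_k)+\frac Mc\,\bar\alpha_j.$$
This proves (3.10).

Under the additional assumptions, $\bar\alpha_n=\alpha_n$. Choose $0<c'<c<2$ with $\alpha_n/\alpha_{n+1}\le1+c'\lambda_n\alpha_n$ for large $n$. Then (3.12) gives
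$$\frac{E_{n+1}}{\alpha_{n+1}}\le\big(1-(c-c')\lambda_n\alpha_n\big)\frac{E_n}{\alpha_n}+2M\lambda_n\alpha_n.$$
Hence $E_n/\alpha_n$ is bounded. This completes the proof. □

**Corollary 3.6.** *In Theorem 3.5, let $\alpha_n=(n+n_0)^{-\tau}$ with $0<\tau<2/3$, and suppose $\limsup\beta_n<1$. Then*
$$\limsup_{n\to\infty}\frac{\|x_n-y_n\|_G^2}{\alpha_n}=\limsup_{t\to0}\frac{\|x_t-y_t\|_G^2}{t}.$$
*Thus the bounds (3.2) hold for the explicit algorithms and are best possible. If $\tau\le1/2$, Theorem 3.3 also holds for the explicit algorithms, with orders measured in powers of $\alpha_n$.*

*Proof.* The contraction property gives $\|x_t-x_{t'}\|\le M|t-t'|/t$. Let $\bar x_n$ be the point of the net at $t=\alpha_n$. Then $\|x_t-\bar x_n\|\le M/n$ for $\alpha_{n+1}\le t\le\alpha_n$, and so
$$\|x_{n+1}-\bar x_{n+1}\|\le(1-\lambda_n\alpha_n)\|x_n-\bar x_n\|+M/n.$$
Since $\liminf\lambda_n>0$ and $n^{\tau-1}-(n+1)^{\tau-1}=o(1/n)$, induction gives $\|x_n-\bar x_n\|=O(n^{\tau-1})$. The same argument applies to $y_n$. The bounds $1/n$ and $n^{\tau-1}$ are $o(\sqrt{\alpha_n})$ for $\tau<2/3$, and they are $O(\alpha_n)$ for $\tau\le1/2$. Both assertions follow. □

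**Remark 3.7.** The condition $r<2\alpha$, which is used tacitly in [15], cannot be weakened to $r\le2\alpha$. Take $C=H=\mathbb R$, $F=0$, $A=I/\alpha$, $r=2\alpha$, $S=-I$ and $a=1$. Then $z^*=0$, while $x_t=1$ and $y_t=-1$ for all $t$. We have not optimized the numerical factor in (3.1), and we have not determined the best asymptotic constant for the explicit algorithms when $\tau\ge2/3$.
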